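\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6.5in,9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ge}{\Gamma_{\epsilon}}

\title{Index removal for all-subgraph graph kernels\\
with polylogarithmically many queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum graph kernel of Kishi et al.\ compares graphs through the features of all their
induced subgraphs. Its central step removes the index of the subgraph from a quantum state.
For graphs with $n$ vertices, this step costs $O(n^{1.25})$ or $O(n^{2.75})$ oracle queries,
depending on which of their two encodings is used. We show that $O(\log^3 n)$ queries suffice
for both encodings, on every graph and at any fixed error. An error $\eps$ costs a further factor
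of only $2^{O(\sqrt{\log(1/\eps)})}$. A polylogarithmic bound also holds for every encoding that
counts subgraphs of bounded size. The protocol learns the encoding on random subcubes of small
dimension, in superposition over the subcubes, and this makes the success probability of the
post-selection a constant. The gate counts improve as well. For the encoding that includes degree
counts, we prove that any classical algorithm needs $n^{\Omega(1)}$ queries to estimate the
kernel. This kernel therefore has an exponential quantum advantage in query complexity.
\end{abstract}

\section*{Introduction}

A graph kernel assigns a similarity to each pair of graphs, so that graph data can be classified
by standard methods. Kishi, Satoh, Raymond, Yamamoto and Sakakibara \cite{Kishi} introduced
kernels to which all $2^n$ induced subgraphs of an $n$-vertex graph contribute. One oracle call
writes the features of all these subgraphs in superposition. The features are then entangled with
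the register that names the subgraph, and this index has to be removed before two graphs can be
compared.

Index removal is hard in general. For injective functions with a large range, its query
complexity is the square root of the domain size \cite{AMRR,LR}. The main theorem of
Ref.~\cite{Kishi} treats features that take $O(n^c)$ values and are graded by the size of the
subgraph. It shows that a post-selection removes the index with probability
$\Omega(\sqrt n/n^c)$. With amplitude amplification, this gives $O(n^{1.25})$ queries when the
features are the numbers of vertices and edges. It gives $O(n^{2.75})$ queries when the numbers of
vertices of degree 1, 2 and 3 are added.

The best bound we know of comes from a different line of work. Lee, Santha and Zhang \cite{LSZ}
and Montanaro and Shao \cite{MS} studied how to learn a graph from the edge counts of its induced
subgraphs. A general graph can be learned with $O(n)$ quantum queries, after which the feature
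state can be prepared with no further queries. Sparse graphs need fewer queries, but learning a
general graph in this model takes $\Omega(n)$.

In this study, we reduce the cost of index removal to $O(\log^3 n)$ queries at any fixed error,
for both encodings and for all graphs. The cost remains $n^{o(1)}$ at inverse-polynomial error.
We extend the protocol to counts of arbitrary small subgraphs and to the estimation of a whole
Gram matrix. We then prove a polynomial lower bound for all classical algorithms. The advantage
described in Ref.~\cite{Kishi} was polynomial, and it was measured against one particular
classical sampler.

Several ingredients come from earlier work. Our random subcubes are those used for local correction
of polynomials by Amireddy et al.\ \cite{ABPSS}; see also Ref.~\cite{BSS}. Amireddy et al.\ used
hypercontractivity and a second-moment argument to show that these subcubes are good samplers.
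Related results are the subspace sampling theorem of Klartag and Regev \cite{KR} and dimension
reduction for Gaussian polynomials \cite{GKR}. We prove the form needed here, which bounds high
moments relative to the density of a polynomially small set. Our learning subroutines adapt
those of Refs.~\cite{BV,Montanaro,LSZ,MS}. We also use linear combinations of unitaries \cite{CW}
and uniform amplification \cite{LC,GSLW}. The main new step is to perform the amplification
between learning a subcube and unlearning it, where it needs no queries.

\section*{Results}

\subsection*{Algorithm for index removal}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices. A string $x\in\{0,1\}^n$ selects a
set of vertices, and hence an induced subgraph. The two encodings of Ref.~\cite{Kishi} are
\[
 E_{ve}(G,x)=[\#v,\#e],\qquad E_{ved}(G,x)=[\#v,\#e,\#d1,\#d2,\#d3].
\]
Here $\#v$, $\#e$ and $\#dD$ count the vertices, the edges and the vertices of degree $D$ in the
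induced subgraph.

We first consider any function $f:\{0,1\}^n\to Y$, where $Y$ is a known set of size $a\ge2$.
A query is one use of the oracle $\ket{x}\ket{b}\mapsto\ket{x}\ket{b\oplus f(x)}$.
Let $p$ be the distribution of $f(x)$ for uniform $x$. We regard it as the vector
$\sum_y p(y)\ket y$ and write $\|\cdot\|$ for the Euclidean norm. The target state is
\[
 \ket G=\frac{p}{\|p\|}\ \propto\sum_{x\in\{0,1\}^n}\ket{f(x)},
 \qquad\text{and}\qquad \|p\|\ge a^{-1/2}
\]
by the Cauchy--Schwarz inequality. Let $0<\eps\le1/2$. An algorithm \emph{removes the index with
error $\eps$} if, with probability at least $1-\eps$, it outputs a pure state within Euclidean
distance $\eps$ of $\ket G$. We write $\Ge$ for a factor
\[
 \Ge=2^{O(\sqrt{\log(1/\eps)})},
\]
whose implied constant may change from line to line. The notation $\tilde O$ hides powers of
$\log n$.

The circuit of Ref.~\cite{Kishi} prepares $2^{-n/2}\sum_x\ket x\ket{f(x)}$ and projects the index
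onto the uniform superposition. This leaves the vector $p$, so the success probability is
$\|p\|^2$. If $\#v$ is one of the features, then
$\|p\|^2\le4^{-n}\binom{2n}{n}=O(n^{-1/2})$. Amplifying that circuit therefore takes
$\Omega(n^{1/4})$ rounds on every graph, and a polylogarithmic bound needs a different circuit.

A \emph{seed} is a pair $w=(h,\sigma)$, where $h:\{1,\dots,n\}\to\{1,\dots,k\}$ and
$\sigma\in\{0,1\}^n$. Random seeds are always uniform. A seed defines a subcube and a function of
$k$ bits:
\[
 x_w(z)_i=\sigma_i\oplus z_{h(i)},\qquad f_w(z)=f(x_w(z)),\qquad z\in\{0,1\}^k .
\]
Let $p_w$ be the distribution of $f_w(z)$ for uniform $z$. For a list $W=(w_1,\dots,w_R)$ of
independent seeds, put $P_W=R^{-1}\sum_j p_{w_j}$. For each fixed $z$ the point $x_w(z)$ is
uniform, so
\begin{equation}\label{eq:unbiased}
 \Ex_W P_W=\Ex_w p_w=p .
\end{equation}
We set
\begin{equation}\label{eq:q}
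 q=\Bigl\lceil\sqrt{\log_2(400/\eps)}\Bigr\rceil,\qquad \eta=2^{-q^2}\le\eps/400,
\end{equation}
and take $k$ and $R$ to be the least powers of two with
\begin{equation}\label{eq:kR}
 k\ge 2q^24^q(\ln a)^2,\qquad R\ge 36\,q\,4^q .
\end{equation}
Thus $k\le\Ge\log^2a$ and $R\le\Ge$.

A \emph{$T$-query learner} is a unitary circuit with $T$ queries that maps $\ket w\ket0$ to
$\ket w\ket{D(w)}$ for every seed. Here $D(w)$ is a bit string, called the table, such that $f_w$
can be evaluated from $w$ and $D(w)$ without queries. Suppose that we have such a learner and a
number $B$ with
\begin{equation}\label{eq:B}
 8\|p\|\le B\le24\|p\| .
\end{equation}
The protocol is as follows.
\begin{enumerate}
\item Prepare the uniform superposition over $W$, and run the learner on each of the $R$ seeds.
\item Let $U_W$ be the following circuit, controlled by the seeds and tables. It applies Hadamard
gates to a short index register $(j,z)\in\{1,\dots,R\}\times\{0,1\}^k$, writes $f_{w_j}(z)$ into
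the feature register, and applies the Hadamard gates again. The component with short index zero
is $P_W$. If $B<1$, amplify this component uniformly by the factor $1/B$. If $B\ge1$, apply $U_W$
once.
\item Run the learners backwards to erase the tables.
\item Apply Hadamard gates to the seed register. Post-select on zero in every register except the
feature register.
\end{enumerate}
Only steps 1 and 3 make queries. Step 2 produces approximately $P_W/B$ whenever $\|P_W\|\le B/2$,
and step 4 averages these vectors over $W$. By Eq.~\eqref{eq:unbiased}, the result should be close
to $p/B$, a vector of constant length. The point to be proved is that $\|P_W\|$ is very rarely much
larger than $\|p\|$. This holds for every $f$, although $k$ does not depend on $n$. It leads to the
following theorem. All proofs are given in the Supplementary Information.

\begin{theorem}\label{thm:reduction}
Let $f$ take values in a set of size $a$, and suppose that it has a $T$-query learner for the
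dimension $k$ of Eq.~\eqref{eq:kR}. Given $B$ as in Eq.~\eqref{eq:B}, the protocol makes $2RT$
queries, succeeds with probability at least $10^{-3}$, and on success outputs a state within
distance $\eps$ of $\ket G$. If $B$ is not given, the index can be removed with error $\eps$ using
$\Ge T$ queries.
\end{theorem}

\subsection*{Query complexity for graph features}

The number of copies of a fixed $r$-vertex graph in the subgraph selected by $x$ is a polynomial
of degree at most $r$ in $x$. This is true for induced copies as well. For example,
$\#v=\sum_i x_i$ and $\#e=\sum_{\{i,j\}\in E}x_ix_j$. Passing to a subcube replaces each $x_i$ by
$z_{h(i)}$ or $1-z_{h(i)}$, which does not raise the degree. The function $f_w$ then has only
$O(k^r)$ coefficients, and these can serve as the table.

\begin{theorem}\label{thm:poly}
Fix $r\ge1$. Suppose that $f$ has a fixed number of components, each a polynomial of degree at most
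$r$ whose values on $\{0,1\}^n$ are integers of absolute value $n^{O(1)}$. Then the index can be
removed with error $\eps$ using $\Ge\log^{2r-1}n$ queries. If $\beta\le\|p\|$ is a known positive
lower bound, the number of other one- and two-qubit gates is $\Ge\,\tilde O(n+1/\beta)$.
\end{theorem}

Theorem~\ref{thm:poly} covers $E_{ve}$. It also covers counts of cycles of bounded length, a kind
of feature suggested in Ref.~\cite{Kishi}. It does not cover $E_{ved}$, because the degree of the
polynomial $\#dD$ can be of order $n$.

To handle degree counts, we use the fact that a vertex with many neighbours in $G$ almost never
has at most three selected neighbours. Only vertices of degree $O(\log(n/\eps))$ in $G$ matter.
A quantum algorithm can find the neighbourhoods of all these vertices at once with few queries.
This gives our main result.

\begin{theorem}\label{thm:main}
For each of $E_{ve}$ and $E_{ved}$, and for every graph with $n$ vertices, the index can be removed
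with error $\eps$ using
\[
 2^{O(\sqrt{\log(1/\eps)})}\,\log^3 n
\]
queries. In particular, $O(\log^3n)$ queries suffice for fixed $\eps$, and $n^{o(1)}$ queries
suffice whenever $\log(1/\eps)=o(\log^2n)$. The number of other gates is $\Ge\,\tilde O(n)$ for
$E_{ve}$ and $\Ge\,\tilde O(n^{3.5})$ for $E_{ved}$.
\end{theorem}

\subsection*{Time complexity for the two encodings}

When $G$ is given explicitly, the oracles can be built from $\tilde O(n+|E|)$ gates for $E_{ve}$
and $\tilde O(n^2)$ gates for $E_{ved}$ \cite{Kishi}. Inserting these circuits into
Theorem~\ref{thm:main} gives the totals in Table~\ref{tab}. For $E_{ve}$, the total is nearly linear
in the size of the graph. The rotation angles in step 2 depend only on $B$ and $\eta$. They are
computed classically in polynomial time \cite{GSLW}, and that computation is not part of the gate
count.

\begin{table}[h]
\centering
\caption{Worst-case cost of preparing $\ket G$ at fixed error.}\label{tab}
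\medskip
\begin{tabular}{l|ccc}\hline
 & Ref.~\cite{Kishi} & Learning $G$ \cite{LSZ,MS} & This work\\\hline
Queries, $E_{ve}$ & $O(n^{1.25})$ & $O(n)$ & $O(\log^3n)$\\
Queries, $E_{ved}$ & $O(n^{2.75})$ & $O(n)$ & $O(\log^3n)$\\
Total gates, $E_{ve}$ & $\tilde O(n^{3.25})$ & -- & $\tilde O(n+|E|)$\\
Total gates, $E_{ved}$ & $\tilde O(n^{4.75})$ & -- & $\tilde O(n^{3.5})$\\\hline
\end{tabular}
\end{table}

\subsection*{Toy example}

Take the path with edges $\{1,2\}$ and $\{1,3\}$, the encoding $E_{ve}$, and $k=2$. The seed with
$h=(1,1,2)$ and $\sigma=(0,1,0)$ gives $x_w(z)=(z_1,1-z_1,z_2)$. Its table records $\#v=1+z_2$ and
$\#e=z_1z_2$, so
\[
 p_w=\tfrac12\ket{1,0}+\tfrac14\ket{2,0}+\tfrac14\ket{2,1}.
\]
The average over all 64 seeds is
\[
 p=\tfrac18\bigl(\ket{0,0}+3\ket{1,0}+\ket{2,0}+2\ket{2,1}+\ket{3,2}\bigr).
\]
The vector $p_w$ is far from $p$, but its norm $\sqrt{3/8}$ is comparable to $\|p\|=1/2$. Step 2
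needs only this comparison of norms, because the averaging in step 4 is exact.

\subsection*{Advantage over classical algorithms}

Let $p$ and $p'$ be the feature distributions of $G$ and $G'$. In this notation, the two kernels of
Ref.~\cite{Kishi} are
\begin{equation}\label{eq:kernels}
 K_{\rm BH}(G,G')=\frac{\langle p,p'\rangle}{\|p\|\,\|p'\|},\qquad
 K_{\rm SH}(G,G')=\frac{2\langle p,p'\rangle}{\|p\|^2+\|p'\|^2},
\end{equation}
and $0\le K_{\rm SH}\le K_{\rm BH}\le1$. To estimate them, we may draw the seeds classically and
keep the tables. Each graph is then processed on its own, and comparing pairs needs no queries.
At the level of queries, this removes the cost of treating all pairs, a difficulty pointed out in
Ref.~\cite{Kishi}.

\begin{theorem}\label{thm:gram}
Consider $N\ge2$ graphs with at most $n$ vertices each, and either encoding. With probability at
least $2/3$, all entries of the Gram matrices of $K_{\rm BH}$ and $K_{\rm SH}$ can be estimated to
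additive error $\eps$ in polynomial time, using $O(\eps^{-2}\log^3n\log N)$ quantum queries per
graph. For $E_{ve}$, a classical algorithm does this with $O(\eps^{-2}\log^4n\log N)$ queries per
graph.
\end{theorem}

Thus the kernels for $E_{ve}$ need few queries even classically. This is not so for $E_{ved}$.

\begin{theorem}\label{thm:lower}
Suppose that a randomized classical algorithm has query access to $E_{ved}(G,\cdot)$ and
$E_{ved}(G',\cdot)$ for two $n$-vertex graphs. If it estimates $K_{\rm BH}(G,G')$ or
$K_{\rm SH}(G,G')$ to additive error $1/3$ with probability at least $2/3$, then it makes
$\Omega(n^{1/9}/\log^{7/3}n)$ queries in the worst case.
\end{theorem}

By Theorem~\ref{thm:gram}, a quantum algorithm solves the same problem with $O(\log^3n)$ queries.

\section*{Discussion}

We have lowered the query complexity of index removal from polynomial to polylogarithmic for both
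encodings of Ref.~\cite{Kishi}, and for all counts of subgraphs of bounded size.

The result uses the structure of the features as well as the size of their range, and some such
assumption is necessary. Deciding whether two injective functions on $m$ points have equal or
disjoint images takes $\Omega(m^{1/3})$ quantum queries, even if the range has size polynomial in
$m$ \cite{Zhandry}. Index removal followed by swap tests decides this problem. Arbitrary functions
with $a$ possible values therefore need $a^{\Omega(1)}$ queries.

Our output is approximate, whereas the post-selected state of Ref.~\cite{Kishi} is exact. We do not
know whether $\Ge$ can be replaced by a power of $\log(1/\eps)$. We also do not claim that the
exponents in Theorems~\ref{thm:main} and~\ref{thm:lower} are optimal.

The exponential separation concerns queries. It does not imply an exponential saving in time for
explicitly given graphs. Finally, the constants in Eq.~\eqref{eq:kR} are large, so the protocol
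offers no gain for graphs as small as those simulated in Ref.~\cite{Kishi}.

\section*{Supplementary Information}

We first prove the theorems, and then the lemmas on subcubes and on learning that those proofs use.
We rely on the following published results. In (F1) and (F2), $U$ is a unitary on two registers,
and $u=(\bra0\otimes I)U\ket0\ket0$.

\begin{itemize}
\item[(F1)] \emph{Uniform amplification} (Ref.~\cite{GSLW}, Theorem 30 of the arXiv version).
Let $0<B<1$ and $0<\eta<1/2$. There is a circuit with one ancilla qubit and
$O(B^{-1}\log(1/(B\eta)))$ calls to $U$ and $U^\dagger$, which does not otherwise depend on $U$,
with the following property. Run it on the zero state and project the ancilla and the first
register onto zero. The remaining vector $u'$ satisfies $\|u'\|\le1$ always, and
$\|u'-u/B\|\le\eta$ if $\|u\|\le B/2$. The number of further gates per call is linear in the length
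of the two registers.
\item[(F2)] \emph{Amplitude estimation} \cite{BHMT}. With $O(1/\delta)$ calls to $U$ and
$U^\dagger$, one can estimate $\|u\|$ to additive error $\delta$ with probability at least
$8/\pi^2$.
\item[(F3)] \emph{Two-point and Khintchine inequalities} (Ref.~\cite{ODonnell}, Chapters 9 and 10).
Let $\xi,\xi_1,\xi_2,\dots$ be independent uniform signs. For $1\le\theta\le2$, $q\ge2$ and real
$\alpha,\alpha_j$,
\[
 \bigl(\Ex|1+\alpha\xi|^\theta\bigr)^{1/\theta}\ge\sqrt{1+(\theta-1)\alpha^2},\qquad
 \Bigl(\Ex\Bigl|\sum_j\alpha_j\xi_j\Bigr|^q\Bigr)^{1/q}\le\Bigl(q\sum_j\alpha_j^2\Bigr)^{1/2}.
\]
\item[(F4)] \emph{BCH decoding} \cite{Massey}. Let $\zeta_1,\dots,\zeta_n$ be distinct nonzero
elements of a finite field of characteristic two, and let $2\Delta<n$. A set $S\subseteq\{1,\dots,n\}$
of size at most $\Delta$ can be recovered from the sums $\sum_{j\in S}\zeta_j^t$,
$1\le t\le2\Delta$, with $O(n\Delta)$ field operations.
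\item[(F5)] \emph{Disjointness} \cite{Razborov}. Two parties with shared randomness need
$\Omega(L)$ bits of communication to decide, with error probability at most $1/3$, whether their
subsets of an $L$-element set intersect. This holds under the promise that the intersection has at
most one element.
\end{itemize}
We also use the elementary inequality
\begin{equation}\label{eq:normalize}
 \Bigl\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Bigr\|\le\frac{2\|u-v\|}{\|v\|}\qquad(u,v\ne0).
\end{equation}

\subsection*{Proof of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Step 2 uses the seeds and tables only as controls, so step 3 returns the tables exactly to zero.
For fixed $W$, let $\psi_W$ be the feature vector left by step 2 when the short index and the
ancilla are projected onto zero. Step 4 projects the seed register onto the uniform superposition
in which it started. Hence the unnormalized output is
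\[
 \psi=\Ex_W\psi_W ,
\]
and the success probability is $\|\psi\|^2$.

If $B\ge1$, then $\psi_W=P_W$ and $\psi=p$. The output is exact, and the success probability is at
least $1/24^2$ by Eq.~\eqref{eq:B}.

Suppose that $B<1$. Let $\mathcal H$ be the event $\|P_W\|>4\|p\|$. Outside $\mathcal H$ we have
$\|P_W\|\le B/2$, so (F1) gives $\|\psi_W-P_W/B\|\le\eta$. On $\mathcal H$ we use $\|\psi_W\|\le1$.
By Eq.~\eqref{eq:unbiased} and Lemma~\ref{lem:tail},
\[
 \Bigl\|\psi-\frac pB\Bigr\|
 \le\eta+\Pr(\mathcal H)+\frac1B\,\Ex\bigl[\|P_W\|\,1_{\mathcal H}\bigr]
 \le\eta+\eta+\frac{4\eta\|p\|}{B}\le3\eta .
\]
Since $\|p/B\|\ge1/24$ and $\eta\le1/800$, the success probability is at least
$(1/24-3/800)^2>10^{-3}$. By Eq.~\eqref{eq:normalize}, the normalized output is within
$144\eta\le\eps$ of $\ket G$.

It remains to find $B$. Let $\beta$ be a known number with $a^{-1/2}\le\beta\le\|p\|$; the choice
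$\beta=a^{-1/2}$ is always available. By Eq.~\eqref{eq:unbiased}, independence of the seeds and
Lemma~\ref{lem:moment},
\begin{equation}\label{eq:variance}
 \Ex\|P_W-p\|^2\le\frac{\Ex\|p_w\|^2}{R}\le\frac{9\|p\|^2}{R}.
\end{equation}
So $\|P_W-p\|\le\|p\|/3$, except with probability at most $81/R<0.1$. Draw $W$ classically, obtain
its tables with $RT$ queries, and apply (F2) to $U_W$ with $\delta=\beta/6$. The last operation makes
no queries. With probability at least $8/\pi^2-0.1>2/3$, the estimate lies between $\|p\|/2$ and
$3\|p\|/2$.

Let $B$ be the larger of $8\beta$ and 16 times the median of $O(\log(1/\eps))$ independent
estimates. By Hoeffding's inequality, Eq.~\eqref{eq:B} fails with probability at most $\eps/2$.
When it holds, $O(\log(1/\eps))$ runs of the protocol contain a success with probability at least
$1-\eps/2$. The total number of queries is $O(RT\log(1/\eps))\le\Ge T$.

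For later use, note that the whole algorithm calls the learner and its inverse at most $\Ge$ times.
It calls $U_W$ and its inverse at most $\Ge\beta^{-1}\log a$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We have $a=n^{O(1)}$, so $k\le\Ge\log^2n$. Each component of $f_w$ is an integer-valued polynomial of
degree at most $r$ in $k$ bits, bounded by $n^{O(1)}$. It can be evaluated reversibly, controlled by
$w$, with $O(1)$ queries and $\Ge\tilde O(n)$ gates for computing and erasing $x_w(z)$.
Applying Lemma~\ref{lem:learn} to each component gives a learner with
\[
 T=O(k^{r-1}\log n)\le\Ge\log^{2r-1}n
\]
queries and $\Ge\tilde O(n)$ other gates. Theorem~\ref{thm:reduction} gives the query bound.

The circuit $U_W$ selects one of $R$ tables and evaluates polynomials with $O(k^r)$ coefficients of
$O(\log n)$ bits each. This takes $\Ge\tilde O(1)$ gates. We may assume $\beta\ge a^{-1/2}$. The call
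counts at the end of the preceding proof then give $\Ge\tilde O(n+1/\beta)$ gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound $\|p\|$ from below. Writing $x_i=(1+\xi_i)/2$ with uniform signs $\xi_i$ gives
\[
 \mathrm{Var}(\#v)=\frac n4,\qquad
 \mathrm{Var}(\#e)=\frac1{16}\Bigl(|E|+\sum_i\deg(i)^2\Bigr)\le\frac{n^3}{4}.
\]
By Chebyshev's inequality, with probability at least $1/2$ we have both $|\#v-n/2|\le\sqrt n$ and
$\bigl|\#e-|E|/4\bigr|\le n^{3/2}$. Half the mass of $p$ thus lies on $O(n^2)$ values for $E_{ve}$,
and on $O(n^5)$ values for $E_{ved}$. The Cauchy--Schwarz inequality gives $\|p\|=\Omega(n^{-1})$ and
$\|p\|=\Omega(n^{-5/2})$, respectively. The claims for $E_{ve}$ now follow from
Theorem~\ref{thm:poly} with $r=2$.

Let $f=E_{ved}(G,\cdot)$, and put
\[
 a=(n+1)^4\Bigl(\binom n2+1\Bigr),\qquad
 \Delta=\bigl\lceil\log_{4/3}(64n\sqrt a/\eps)\bigr\rceil=O(\log(n/\eps)).
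\]
Define $\tilde f$ like $f$, except that its three degree counts include only vertices whose degree
in $G$ is at most $\Delta$. Let $\tilde p$ be its distribution. If $Z$ is the number of selected
neighbours of a vertex of degree $d$, then
\begin{equation}\label{eq:highdegree}
 \Pr(Z\le3)\le8\,\Ex\,2^{-Z}=8(3/4)^d .
\end{equation}
Therefore
\begin{equation}\label{eq:truncate}
 \|p-\tilde p\|\le2\Pr\bigl(f(x)\ne\tilde f(x)\bigr)\le16n(3/4)^\Delta
 \le\frac{\eps}{4\sqrt a}\le\frac\eps4\|p\| .
\end{equation}
By Eq.~\eqref{eq:normalize}, it suffices to remove the index of $\tilde f$ with error $\eps/2$.

Before starting, we use Lemma~\ref{lem:neighbours} to list all vertices of degree at most $\Delta$
and their neighbours. This takes $O(\Delta\log n)\le\Ge\log^2n$ queries and $\Ge\tilde O(n^2)$ other
operations. The lists are classical data. With them, the last three components of $\tilde f_w(z)$
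can be computed from $w$ and $z$ with $\Ge\tilde O(n)$ gates and no queries.

The first two components of $\tilde f_w$ are polynomials of degree at most two, and they agree with
those of $f_w$. Lemma~\ref{lem:learn} finds their coefficients with $O(k\log n)\le\Ge\log^3n$ queries
to $f$. This is a learner for $\tilde f$. The algorithm of Theorem~\ref{thm:reduction} accesses its
function only through the learner, so it applies and gives the query bound.

By Eq.~\eqref{eq:truncate}, $\|\tilde p\|=\Omega(n^{-5/2})$. There are thus
$\Ge\tilde O(n^{5/2})$ calls to $U_W$ and its inverse, each with $\Ge\tilde O(n)$ gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Suppose that $p$ and $p'$ are perturbed by vectors of norm at most $\delta\|p\|$ and $\delta\|p'\|$,
where $\delta\le1/2$. Their inner product changes by at most $3\delta\|p\|\|p'\|$, and each norm
changes by a factor between $1-\delta$ and $1+\delta$. Both kernels in Eq.~\eqref{eq:kernels}
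therefore change by $O(\delta)$. Choose $\delta=\Theta(\eps)$ so that this change is at most $\eps$.

For each graph, we use Lemma~\ref{lem:moment} with $q=2$ and $k=O(\log^2n)$. Draw
$R=O(\delta^{-2})$ seeds classically and learn their tables with $O(Rk\log n)$ queries. For
$E_{ved}$, first pass to $\tilde f$ as in the preceding proof, with $\delta$ in place of $\eps$.
This adds $O(\log n\log(n/\delta))$ queries and a relative error of at most $\delta/4$.

Let $\hat p$ be the empirical distribution of $aR$ samples from $P_W$, generated from the tables.
Then $\Ex\|\hat p-P_W\|^2\le1/(aR)\le\|p\|^2/R$. Combine this with Eq.~\eqref{eq:variance}, applied to
$\tilde p$ in the case of $E_{ved}$, and with Markov's inequality. For a large enough constant in
$R$, we obtain $\|\hat p-p\|\le\delta\|p\|$ with probability at least $0.9$.

Each kernel entry computed from these vectors is thus within $\eps$ with probability at least
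$0.8$. Repeat $O(\log N)$ times, take entrywise medians, and apply a union bound over the entries.
For $E_{ve}$, a table can instead be obtained from the $O(k^2)$ classical values $f_w(z)$ at strings
$z$ with at most two ones, by Eq.~\eqref{eq:mobius} below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the standard simulation of queries by communication. The graphs are built so that an
intersection of two sets creates a narrow peak in the feature distribution. The peak has small
probability but dominates the Euclidean norm.

\medskip\noindent
(i) \emph{Construction.} For an integer $\ell$, put
\[
 L=2^\ell,\qquad M=\ell^4,\qquad s=L^8\ell^{12},\qquad m=Ls .
\]
Given a large $n$, take the largest $\ell$ with $10m\le n$. Then $n=\Theta(m)$ and
$\ell=\Theta(\log n)$. Alice and Bob hold sets
$\mathcal A,\mathcal B\subseteq\{0,1\}^\ell\setminus\{0\}$ with $|\mathcal A\cap\mathcal B|\le1$.

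The graphs $G$ and $G'$ have $2\ell+5$ pairwise nonadjacent vertices, called \emph{hubs}. These are
$u_{j,0},u_{j,1}$ for $1\le j\le\ell$, together with $t_1,t_2,t_3,t_4$ and $t_*$. For
$\alpha\in\{0,1\}^\ell$, let
\[
 S_\alpha=\{u_{j,\alpha_j}:1\le j\le\ell\}\cup\{t_1,t_2,t_3\}.
\]
The remaining vertices form \emph{gadgets}, each a single vertex, an edge or a copy of $K_4$. No
edge joins two different gadgets. The gadgets are:
\begin{itemize}
\item[(a)] $m$ isolated vertices, $m$ isolated edges, and $m$ copies of $K_4$ whose vertices are all
joined to $t_1,\dots,t_4$;
\item[(b)] for each $j$, $s$ vertices joined to $u_{j,0}$ and $u_{j,1}$;
\item[(c)] $M$ vertices joined to $t_*$ and $t_1$;
\item[(d)] $s$ vertices joined to $S_0\cup\{t_*\}$ in $G$, and to $S_0$ in $G'$;
\item[(e)] for each $\alpha\ne0$, $s$ vertices owned by Alice, joined to $S_\alpha$ if
$\alpha\notin\mathcal A$ and isolated otherwise, and $s$ vertices owned by Bob, defined in the same
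way from $\mathcal B$.
\end{itemize}
This uses at most $10m$ vertices. We add isolated vertices to reach $n$.

Every hub has at least $M$ neighbours. By Eq.~\eqref{eq:highdegree}, some hub contributes to a degree
count only with probability $n^{-\omega(1)}$. Feature distributions have norm $\Omega(n^{-3})$, so
leaving the hubs out of the degree counts changes the kernels by $o(1)$. In parts (ii)--(v), $p$ and
$p'$ denote the distributions with the hubs left out of these counts.

\medskip\noindent
(ii) \emph{Conditioning on the hubs.} Let $\tau$ be the set of selected hubs, which we call a
pattern. Each pattern has probability $\gamma=2^{-2\ell-5}$, so $p=\gamma\sum_\tau p_\tau$, where
$p_\tau$ is the conditional distribution. The same notation and the bounds in (ii)--(iv) apply to
$G'$. Put $\kappa=\gamma m^{-3/4}$.

Given $\tau$, the feature vector is a constant plus a sum of independent contributions from the
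gadgets. An edge between a gadget and a hub is counted with the gadget. A gadget with no selected
vertex contributes zero.

Suppose that there are four disjoint families of gadgets, of sizes $n_1,\dots,n_4$. Suppose also that
each gadget in family $i$ has a designated selection of vertices that contributes $b_i$, where
$b_1,\dots,b_4$ are linearly independent. We claim that
\begin{equation}\label{eq:anti}
 \|p_\tau\|^2\le\max_y p_\tau(y)=O\bigl((n_1n_2n_3n_4)^{-1/2}\bigr).
\end{equation}
To see this, condition on which gadgets in the families have either the empty or the designated
selection, and on the selections of all other gadgets. Let $X_i$ be the number of the former in
family $i$. The numbers of designated selections are now independent $\mathrm{Bin}(X_i,1/2)$
variables. By linear independence, they are determined by the feature vector. Every value therefore
has conditional probability at most $\prod_i(X_i+1)^{-1/2}$. The $X_i$ are independent, and each
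dominates a $\mathrm{Bin}(n_i,1/8)$ variable. Hence
$\Ex(X_i+1)^{-1/2}\le(\Ex(X_i+1)^{-1})^{1/2}\le(8/n_i)^{1/2}$, which proves the claim.

\medskip\noindent
(iii) \emph{Noisy patterns.} Call $\tau$ \emph{quiet} for a graph if it contains $t_1,\dots,t_4$ and
no vertex of type (b), (d) or (e) has exactly two or exactly three neighbours in $\tau$. Otherwise
call it \emph{noisy}.

Let $\tau$ be noisy, and let $j$ be the number of $t_1,\dots,t_4$ in $\tau$. The isolated vertices and
edges supply $b_1=(1,0,0,0,0)$ and $b_2=(2,1,2,0,0)$. Split the copies of $K_4$ into two equal
families.
\begin{itemize}
\item If $j=0$, these two families supply $b_3=(3,3,0,3,0)$ and $b_4=(4,6,0,0,4)$.
\item If $j\ge1$, a fully selected $K_4$ supplies $b_3=(4,6+4j,0,0,0)$, and $b_1,b_2,b_3$ span the
first three coordinates. For $j\le3$, selecting $4-j$ vertices of a $K_4$ gives a vector $b_4$ with
$\#d3=4-j$. For $j=4$, some group of $s$ vertices of type (b), (d) or (e) gives a vector $b_4$ with
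$\#d2+\#d3=1$.
\end{itemize}
In every case the four vectors are independent, $n_1,n_2,n_3\ge m/2$ and $n_4\ge s$. Since
$s^{1/4}=L^2\ell^3$, Eq.~\eqref{eq:anti} and the triangle inequality give
\begin{equation}\label{eq:noisy}
 \Bigl\|\gamma\sum_{\tau\text{ noisy}}p_\tau\Bigr\|=O(m^{-3/4}s^{-1/4})=O(\kappa\ell^{-3}).
\end{equation}
Moreover, each gadget in the fourth family adds at least 1 to $\#d2+\#d3$ with probability at least
$1/16$. As $M=o(s)$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
 \Pr(\#d2+\#d3\le M\mid\tau)=e^{-\Omega(s)}\qquad(\tau\text{ noisy}).
\end{equation}

\medskip\noindent
(iv) \emph{Quiet patterns.} A quiet $\tau$ contains at most one hub from each pair
$u_{j,0},u_{j,1}$, because of (b). Hence the set
\[
 Z(\tau)=\{\alpha: u_{j,\alpha_j}\notin\tau\text{ for all }j\}
\]
is nonempty, and it determines $\tau$ apart from $t_*$. For $\alpha\in Z(\tau)$ we have
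$|S_\alpha\cap\tau|=3$. Because of (d) and (e), such an $\alpha$ must satisfy
\begin{equation}\label{eq:allowed}
 \alpha\in\mathcal A\cap\mathcal B,\qquad\text{or}\qquad
 \alpha=0,\ t_*\in\tau\text{ and the graph is }G .
\end{equation}
There are thus $O(1)$ quiet patterns. Conversely, suppose that $\tau$ contains $t_1,\dots,t_4$ and
that $Z(\tau)$ consists of one $\alpha$ satisfying Eq.~\eqref{eq:allowed}. Then $\tau$ is quiet:
vertices of type (b) have one neighbour in $\tau$, and those of types (d) and (e) have none or at
least four.

Given a quiet $\tau$, we have $\#d3=0$. We have $\#d2=0$ if $t_*\notin\tau$, and $\#d2\le M$ if
$t_*\in\tau$. The variances of $\#v$ and $\#d1$ are $O(m)$, and that of $\#e$ is $O(m\ell^2)$. By
Chebyshev's inequality, half the mass of $p_\tau$ lies on $O(m^{3/2}\ell)$ values in the first case,
and on $O(m^{3/2}\ell M)$ values in the second. In the second case, Eq.~\eqref{eq:anti} also applies,
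with $b_1,b_2,b_3$ as above and the $M$ vertices of type (c) as the fourth family. Consequently,
\begin{equation}\label{eq:quiet}
\begin{aligned}
 &\gamma\|p_\tau\|=\Omega(\kappa\ell^{-1/2})&&\text{if }t_*\notin\tau,\\
 &\gamma\|p_\tau\|=\Omega(\kappa\ell^{-5/2})\ \text{ and }\ \gamma\|p_\tau\|=O(\kappa\ell^{-1})
 &&\text{if }t_*\in\tau .
\end{aligned}
\end{equation}

\medskip\noindent
(v) \emph{The kernel values.} Suppose that $\mathcal A\cap\mathcal B\ne\emptyset$. Then there is a
quiet pattern without $t_*$. All the vectors $p_\tau$ are nonnegative, so
$\|p\|=\Omega(\kappa\ell^{-1/2})$. The two graphs differ only in edges at $t_*$, so $p_\tau=p'_\tau$
whenever $t_*\notin\tau$. The bounds in Eqs.~\eqref{eq:noisy} and \eqref{eq:quiet} for the other
patterns give $\|p-p'\|=O(\kappa\ell^{-1})=o(\|p\|)$. Thus
\[
 K_{\rm BH}\ge K_{\rm SH}=1-\frac{\|p-p'\|^2}{\|p\|^2+\|p'\|^2}=1-o(1).
\]

Suppose that $\mathcal A\cap\mathcal B=\emptyset$. Then $G'$ has no quiet pattern, and $G$ has exactly
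one, which contains $t_*$. Let $\Pi$ project onto the features with $\#d2+\#d3\le M$. By
Eqs.~\eqref{eq:noisy} and \eqref{eq:quiet}, $\|(I-\Pi)p\|=O(\kappa\ell^{-3})$ and
$\|p\|=\Omega(\kappa\ell^{-5/2})$. By Eq.~\eqref{eq:chernoff}, $\|\Pi p'\|=e^{-\Omega(s)}$, while
$\|p'\|=\Omega(n^{-3})$. Thus
\[
 K_{\rm SH}\le K_{\rm BH}\le\frac{\|\Pi p'\|}{\|p'\|}+\frac{\|(I-\Pi)p\|}{\|p\|}=o(1).
\]
For large $n$, an estimate of either kernel to error $1/3$ therefore decides disjointness.

\medskip\noindent
(vi) \emph{Simulation.} Alice and Bob both run the classical algorithm with shared randomness. To
answer a query $x$, each party sends the total contribution of its own vertices. For every hub, it
also sends the number of its selected vertices adjacent to that hub, capped at 4. This takes
$O(\log n)$ bits. All other parts of the graphs are known to both parties, so both can compute the
exact value of $E_{ved}$, including the contribution of the hubs. By (F5), the number of queries is
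$\Omega(L/\log n)$. Finally, $n=\Theta(L^9\ell^{12})$ gives $L=\Theta(n^{1/9}/\log^{4/3}n)$.
\end{proof}

\subsection*{Properties of random subcubes}

For a real random variable $Z$, we write $\|Z\|_{L^q}=(\Ex|Z|^q)^{1/q}$.

\begin{lemma}\label{lem:moment}
Let $q\ge2$ be an integer, let $a\ge2$, and let $k\ge2q^24^q(\ln a)^2$. Let $X\subseteq\{0,1\}^n$
have density $\mu$, and let $\mu_w$ be the fraction of strings $z$ with $x_w(z)\in X$. Then
\[
 \Ex_w\,\mu_w^{\,q}\le4\max\{\mu,1/a\}^q .
\]
Consequently, every $f$ with at most $a$ values satisfies
$(\Ex_w\|p_w\|^q)^{1/q}\le3\|p\|$.
\end{lemma}

\begin{proof}
Let $z^1,\dots,z^q$ be independent and uniform in $\{0,1\}^k$. Then
\[
 \Ex_w\,\mu_w^{\,q}=\Ex_{z^1,\dots,z^q}\Pr_w\bigl(x_w(z^j)\in X\text{ for all }j\bigr).
\]
Fix the $z^j$, and put $\xi_i^j=(-1)^{x_w(z^j)_i}$. The vectors $(\xi_i^1,\dots,\xi_i^q)$,
$1\le i\le n$, are independent and identically distributed. For $S\subseteq\{1,\dots,q\}$, the mean of
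$\prod_{j\in S}\xi^j_i$ is zero if $|S|$ is odd. If $|S|$ is even, it equals
\[
 \rho_S=\frac1k\sum_{b=1}^k(-1)^{\sum_{j\in S}z^j_b}.
\]
Let $\lambda$ be the sum of $|\rho_S|$ over the $J=2^{q-1}-1$ nonempty sets of even size.

Suppose that $\lambda\le1/3$, and put $\theta=1+3\lambda$. We show that all nonnegative functions
$F_1,\dots,F_q$ on $\{\pm1\}^n$ satisfy
\begin{equation}\label{eq:hyper}
 \Ex_w\prod_{j=1}^qF_j(\xi^j)\le\prod_{j=1}^q\|F_j\|_{L^\theta},
\end{equation}
where the norms refer to the uniform distribution.

For $n=1$, we may assume that no $F_j$ vanishes identically, and rescale so that
$F_j(\xi)=1+\alpha_j\xi$ with $|\alpha_j|\le1$. Let $\alpha=\max_j|\alpha_j|$. Every nonempty even set
has at least two elements. Expanding the product therefore bounds the left side by
\[
 1+\lambda\alpha^2\le\sqrt{1+3\lambda\alpha^2}=\sqrt{1+(\theta-1)\alpha^2}.
\]
By (F3), the factor on the right side with $|\alpha_j|=\alpha$ is at least this large. Every other
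factor is at least its mean, which is 1.

For $n>1$, condition on the first $n-1$ coordinates and apply the case $n=1$ to the last one. This
replaces $F_j$ by the function
$\bigl(\tfrac12F_j(\cdot,1)^\theta+\tfrac12F_j(\cdot,-1)^\theta\bigr)^{1/\theta}$ of $n-1$ variables,
which has the same $L^\theta$ norm. Induction gives Eq.~\eqref{eq:hyper}.

Now let each $F_j$ be the indicator of $X$, and put $\nu=\max\{\mu,1/a\}\le1$. Since
$1/\theta\ge1-3\lambda$,
\[
 \Pr_w\bigl(x_w(z^j)\in X\text{ for all }j\bigr)\le\nu^{q(1-3\lambda)}\le\nu^qe^{t\lambda},
 \qquad t=3q\ln a .
\]
This also holds when $\lambda>1/3$, because the middle expression is then at least 1.

It remains to average over the $z^j$. Each $\rho_S$ with $S\neq\emptyset$ is distributed as the mean
$\rho$ of $k$ independent uniform signs. Convexity of the exponential gives
\[
 \Ex\,e^{t\lambda}\le\Ex\,e^{tJ|\rho|}\le2\cosh(tJ/k)^k\le2e^{t^2J^2/(2k)}\le2e^{9/16}<4 .
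\]
This proves the first claim.

For the second claim, apply the first to each set $f^{-1}(y)$. The triangle inequality in $L^{q/2}$
and the bound $\|p\|^2\ge1/a$ give
\[
 \bigl(\Ex\|p_w\|^q\bigr)^{2/q}\le\sum_y\bigl(\Ex\,p_w(y)^q\bigr)^{2/q}
 \le4^{2/q}\sum_y\bigl(p(y)^2+a^{-2}\bigr)\le8\|p\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
With the parameters of Eqs.~\eqref{eq:q} and \eqref{eq:kR}, the event
$\mathcal H=\{\|P_W\|>4\|p\|\}$ satisfies
\[
 \Pr(\mathcal H)\le\eta,\qquad \Ex\bigl[\|P_W\|\,1_{\mathcal H}\bigr]\le4\eta\|p\| .
\]
\end{lemma}

\begin{proof}
The variables $Z_j=\|p_{w_j}\|/\|p\|$ are independent, and $\Ex Z_j\le\|Z_j\|_{L^q}\le3$ by
Lemma~\ref{lem:moment}. Let $\bar Z=R^{-1}\sum_j(Z_j-\Ex Z_j)$, and let $\xi_j$ be independent uniform
signs. Symmetrization, (F3) and the triangle inequality in $L^{q/2}$ give
\[
 \|\bar Z\|_{L^q}\le\frac2R\Bigl\|\sum_j\xi_jZ_j\Bigr\|_{L^q}
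 \le\frac{2\sqrt q}{R}\Bigl\|\sum_jZ_j^2\Bigr\|_{L^{q/2}}^{1/2}
 \le6\sqrt{\frac qR}\le2^{-q}.
\]
Hence $\Ex|\bar Z|^q\le\eta$. By the triangle inequality, $\|P_W\|/\|p\|\le3+\bar Z$. On $\mathcal H$
we therefore have $\bar Z>1$ and $\|P_W\|/\|p\|\le4\bar Z^q$. Both claims follow by taking
expectations.
\end{proof}

\subsection*{Query complexity for constructing the tables}

The next two lemmas adapt known techniques, and we prove them in the form used above. The first
combines the use of discrete derivatives in Ref.~\cite{Montanaro} with Lemma 9 of Ref.~\cite{LSZ}.
The second follows the method of Refs.~\cite{LSZ,MS} for learning sparse rows of an adjacency matrix.

\begin{lemma}\label{lem:learn}
Fix $r\ge1$. Let $g:\{0,1\}^k\to\mathbb Z$ be a polynomial of degree at most $r$ with $|g|\le M$,
where $M\ge2$. A unitary circuit writes down all coefficients of the multilinear form of $g$ exactly,
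using $O(k^{r-1}\log M)$ reversible evaluations of $g$ and $k^r(\log(kM))^{O(1)}$ other gates.
\end{lemma}

\begin{proof}
Write $g(z)=\sum_{|S|\le r}c_S\prod_{b\in S}z_b$. M\"obius inversion gives
\begin{equation}\label{eq:mobius}
 c_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(1_{S'}),
\end{equation}
where $1_{S'}$ is the indicator string of $S'$. So each $c_S$ is an integer with $|c_S|\le2^rM$. All
coefficients with $|S|<r$ are found from $O(k^{r-1})$ evaluations.

Fix $S$ with $|S|=r-1$. Take the alternating sum of $g$ over the $2^{r-1}$ settings of the variables
in $S$, with the signs of Eq.~\eqref{eq:mobius}, and subtract $c_S$. The result is the linear
function
\[
 g_S(z)=\sum_{b\notin S}c_{S\cup\{b\}}z_b ,
\]
which thus costs $O(1)$ evaluations of $g$.

Let $Q$ be the least power of two exceeding $2^{r+1}M$. Prepare the uniform superposition over all
$t=(t_b)_{b\notin S}$ with $0\le t_b<Q$. Write $t=\sum_l2^lt^{(l)}$ with Boolean vectors $t^{(l)}$.
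For each $l$, compute $g_S(t^{(l)})$, apply the phase $\exp(2\pi i\,2^lg_S(t^{(l)})/Q)$, and erase the
value. The total phase is
\[
 \exp\Bigl(\frac{2\pi i}{Q}\sum_{b\notin S}c_{S\cup\{b\}}t_b\Bigr).
\]
An inverse Fourier transform on each register now gives $c_{S\cup\{b\}}\bmod Q$ exactly, and this
residue determines the coefficient. Each of the $O(k^{r-1})$ sets $S$ needs $O(\log M)$ evaluations
and $k(\log(kM))^{O(1)}$ other gates.
\end{proof}

\begin{lemma}\label{lem:neighbours}
Let $\Delta\ge1$. With $O(\Delta\log n)$ queries to an oracle that returns $\#e$, one can determine
with certainty all vertices of degree at most $\Delta$ in $G$ and their neighbourhoods. The number of
other operations is $\tilde O(n^2\Delta)$.
\end{lemma}

\begin{proof}
Write $e(x)$ for the edge count, and $\bar x$ for the complement of $x$. Then
\[
 e(x)-e(\bar x)=\sum_i\deg(i)\,x_i-|E| .
\]
Lemma~\ref{lem:learn} with $r=1$ and $k=n$ therefore gives all degrees with $O(\log n)$ queries.

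Let $A$ be the adjacency matrix of $G$. For any $y\in\{0,1\}^n$,
\[
 e(x\oplus y)+e(x)+e(y)\equiv x^\top Ay\pmod2 .
\]
With $O(1)$ queries we can thus prepare $2^{-n/2}\sum_x(-1)^{x^\top Ay}\ket x$. Hadamard gates turn
this state into $\ket{Ay\bmod2}$.

If $2\Delta\ge n$, we read all $n$ columns of $A$ in this way. Otherwise, choose distinct nonzero
elements $\zeta_1,\dots,\zeta_n$ of the field with $2^{\lceil\log_2(n+1)\rceil}$ elements. For a fixed
$t\le2\Delta$ and a fixed bit position, let $y_j$ be that bit of $\zeta_j^t$. Then $(Ay)_i\bmod2$ is
the same bit of $\sum_jA_{ij}\zeta_j^t$. Hence $O(\Delta\log n)$ products $Ay\bmod2$ give these sums
for all $t\le2\Delta$ and all vertices $i$. Applying (F4) to each vertex of degree at most $\Delta$
recovers its neighbourhood.
\end{proof}

\end{document}
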